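\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal Correlation Synthesis: How Many Synthetic Rows Are Needed to Preserve Higher-Order Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A synthetic dataset should reproduce the dependencies within groups of features of its source. Generative Correlation Manifolds (GCM) reproduces all multipole correlations in the limit of infinitely many synthetic rows. We determine what is possible with finitely many. For sources with $n$ features and rank at most $r$, and $\eps$ below an absolute constant, preserving all multipole correlations of order at most $k$ to within $\eps$ takes
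\[
\Theta\Big(\min\Big\{r,\ \frac{k}{\eps^2}\log\frac{en}{k},\ \frac{k^2}{\eps^2}\log\Big(2+\frac{\eps^2n}{k^2}\Big)\Big\}\Big)
\]
rows in the worst case. The implied constants are absolute, and the lower bound holds for every generator. We give a generator whose single output attains the optimal rate at all orders at once and has exact means and variances. When the minimum is attained by one of the last two terms, we also determine the number of bits needed by a summary of any kind. The results extend the sharp Johnson--Lindenstrauss bounds for inner products from pairs to groups of every size.
\end{abstract}

\section{Introduction}
Synthetic data stands in for real data that is too large, too scarce or too sensitive to use directly. Many analyses concern groups of features, so a useful substitute must retain their joint behavior. A standard measure of this behavior is the multipole correlation, which records how close a group is to being linearly dependent~\cite{agrawal}.

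D'Hondt, Punter and Papapetrou~\cite{gcm} observed that multipole correlations are determined by the pairwise correlation matrix. Their method, GCM, draws Gaussian rows using a Cholesky factor of that matrix. Their main theorem asserts that an output with $m$ rows matches the source at every order $k\le m$. Its proof concerns the expected Gram matrix, and so applies in the limit $m\to\infty$. As Section~\ref{sec:challenge} shows, no generator can give exact agreement when $m$ is at most the rank of the source.

This paper proves the optimal finite-sample form of that theorem. We bound the error of one generator at every order, and show that no other generator has a better worst-case error at any order, apart from constant factors in the error and the number of rows. The optimal error grows linearly in $k$ at low orders and like $\sqrt{k\log(en/k)}$ at high orders.

\section{Related Work}
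Three lines of work bear on the question.

\paragraph{Exact Moment Matching.}
With more rows than the rank of the source, its sample mean and covariance can be matched exactly. This is done in random orthogonal matrix simulation~\cite{rom} and in Procrustes post-processing~\cite{ounissi}. These methods do not apply with fewer rows.

\paragraph{Random Projections.}
Gaussian sampling is a random projection of the features. The usual net argument gives error $O(\sqrt{k\log(en/k)/m})$ on all groups of size $k$~\cite{baraniuk,mai}. Mai et al.~\cite{mai} prove a matching lower bound for data-oblivious sketches for sparse regression, but a generator may inspect its input. The classical lower bounds for restricted isometries, of orders $k\log(n/k)$ and $k/\eps^2$~\cite{fr}, do not match the upper bound when both $k$ and $\eps$ vary.

\paragraph{Sharp Bounds for Pairs.}
Larsen and Nelson~\cite{ln} and Alon and Klartag~\cite{ak} showed that preserving the inner products of $n$ vectors in the unit ball of $\R^r$, $r\le n$, requires dimension of order $\min\{r,\eps^{-2}\log(2+\eps^2n)\}$. Jain~\cite{jain} recently proved the matching upper bound and deduced the optimal size of inner-product sketches. These are the closest earlier results. A multipole correlation of order two is an absolute Pearson correlation, so they essentially settle the case of bounded $k$.

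\paragraph{Our Contribution.}
The main new result is a lower bound that is sharp jointly in $n,r,k,\eps$, together with its extension to arbitrary summaries. For one prescribed $k$, the matching upper bound on rows can be obtained by choosing the better of a Gaussian projection and Jain's embedding. Our second contribution is a generator that attains both rates with the same output.

Several ideas are borrowed. Repeated rank reduction by a symmetric contraction is Jain's scheme~\cite{jain}. We find the contraction with Rothvoss's projection method~\cite{rothvoss}; Jain mentions an argument for pairs in that framework, communicated by Zamir. Comparing a packing with a volume bound follows Alon and Klartag~\cite{ak}, and Case~1 of Lemma~\ref{lem:cover} is essentially their argument. Counting regular graphs was used for cut sketches in~\cite{ckst}. Our packing combines the signing theorem of Marcus, Spielman and Srivastava~\cite{mss} with the double counting of K\H{o}v\'ari, S\'os and Tur\'an~\cite{kst}.

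\section{The Challenge of Preserving Correlations with Few Rows}\label{sec:challenge}
Let $C$ be a Pearson correlation matrix and $C[T]$ its principal submatrix on a nonempty set $T$ of features. The multipole correlation of $T$, whose order is $|T|$, equals~\cite{agrawal}
\[
\MP_C(T)=1-\lambda_{\min}(C[T])\in[0,1].
\]

\paragraph{Pairwise Correlation.}
Independent sampling creates spurious correlations. If $C=I$ and $m/n$ tends to a positive constant, the largest absolute off-diagonal sample correlation of $m$ Gaussian rows is $(2+o(1))\sqrt{(\log n)/m}$~\cite{jiang}. The optimal error in this range is $O(1/\sqrt m)$, so an optimal generator cannot simply draw independent Gaussian rows.

\paragraph{Higher-Order Correlation.}
Suppose that $C$ has rank $r\ge m$. Some set $T$ of $m$ features then has $\MP_C(T)<1$. In a dataset with $m$ rows, the centered columns lie in a space of dimension $m-1$, so every set of $m$ features has multipole correlation $1$. Some error is therefore unavoidable. Bounding it from below is harder than for inner products, because a generator need only match one eigenvalue per group. It is free to change signs, eigenvectors and the rest of the spectrum.

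\section{Methodology: The Rank-Reduction Method}

\paragraph{Problem Formulation.}
A dataset is a real matrix $D$ with $n\ge2$ nonconstant columns. We write $\mu_D$, $\sigma_D$ and $C_D$ for its column means, standard deviations and correlation matrix. Variances are normalized by the number of rows. By the rank of $D$ we mean the rank of $C_D$, which is at most $n$ and less than the number of rows. Define
\[
\Delta_k(C,C')=\max_{1\le|T|\le k}\big|\lambda_{\min}(C[T])-\lambda_{\min}(C'[T])\big|.
\]
This is a pseudometric on symmetric matrices. We abbreviate $\Delta_k(C_D,C_S)$ to $\Delta_k(D,S)$.

\paragraph{Objective.}
Given $D$ and $m$, we seek a dataset $S$ with $m$ rows, $\mu_S=\mu_D$ and $\sigma_S=\sigma_D$, for which $\Delta_k(D,S)$ is small for all $k$.

\paragraph{Intuition.}
We view the features as unit vectors and repeatedly remove a fixed fraction of their dimensions. Each step projects a Gaussian matrix onto a convex set that protects the pairwise correlations. Projection onto a convex set is Lipschitz, so the result inherits Gaussian concentration. This protects the larger groups without listing them.

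For the lower bound, we encode regular bipartite graphs as correlation matrices whose multipole correlations are norms of submatrices. Two very different graphs have a rectangle that is full in one and empty in the other, and this rectangle separates their multipole correlations. There are too many such graphs for datasets with few rows to imitate them all.

\paragraph{Theoretical Foundation.}
Logarithms are natural. For $2\le k\le n$ and real $1\le m\le n$, put
\[
\psi_{n,k}(m)=\sqrt{\frac km\,\min\Big\{\log\frac{en}{k},\ k\log\frac{en}{m}\Big\}}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $K\ge1$ and $0<c<1$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Given a dataset $D$ of rank $r$ and an integer $m\ge2$, the process below returns a dataset $S$ with $m$ rows, $\mu_S=\mu_D$ and $\sigma_S=\sigma_D$. If $m>r$, then $C_S=C_D$. If $m\le r$, then with probability at least $1-1/n$,
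\[
\Delta_k(D,S)\le K\psi_{n,k}(m)\qquad\text{for all }2\le k\le n.
\]
\item Let $2\le k\le n$, $r\le n$ and $2\le m\le cr$. There is a dataset $D$ with $n$ features and at most $r$ rows such that every dataset $S$ with $n$ features and $m$ rows satisfies
\[
\Delta_k(D,S)\ge c\min\{1,\psi_{n,k}(m)\}.
\]
\end{enumerate}
\end{theorem}

To express this in terms of a target accuracy $\eps$, put
\[
\Phi=\min\Big\{\frac{k}{\eps^2}\log\frac{en}{k},\ \frac{k^2}{\eps^2}\log\Big(2+\frac{\eps^2n}{k^2}\Big)\Big\}.
\]
A \emph{summary} of $D$ is a bit string from which a decoder, depending only on $n,r,k,\eps$, recovers every multipole correlation of order at most $k$ to within $\eps$.

\begin{theorem}\label{thm:size}
Let $2\le k\le n$, $1\le r\le n$ and $0<\eps\le c/2$. In the worst case over datasets $D$ with $n$ features and rank at most $r$, with absolute implied constants:
\begin{enumerate}[label=(\alph*)]
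\item the least number of rows of a dataset $S$ with $\Delta_k(D,S)\le\eps$ is $\Theta(\min\{r,\Phi\})$;
\item if $\Phi\le r$, the optimal length of a summary is $\Theta(n\Phi)$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
The errors of the successive reductions are dominated by geometric series, which gives Theorem~\ref{thm:main}(a). We then construct $e^{nd/32}$ correlation matrices at mutual distance of order $\psi_{n,k}(d)$. In contrast, a family of rank at most $m$ with mutual distances at least $\eps$ has at most $(6000\max\{1,\psi_{n,k}(m)/\eps\})^{nm}$ members. Comparing the counts gives the remaining claims. Appendix~\ref{app} contains the complete proofs.
\end{proof}

\paragraph{Process.}
If $m\le r$ and $m<500$, return any dataset with the required means and standard deviations. Otherwise proceed as follows.
\begin{enumerate}
\item \textit{Factor.} Find unit vectors $u_1,\dots,u_n\in\R^r$ with Gram matrix $C_D$, and set $d=r$. Repeat steps 2 and 3 while $d\ge m$.
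\item \textit{Project.} Put $R=\sqrt d/4$ and $t=2\sqrt{\log(100n/d)}$. In the space of symmetric $d\times d$ matrices with the Frobenius inner product, let
\[
P=\{X:|u_i^TXu_j|\le t|u_i||u_j|\text{ for all }i\le j\},\qquad Q=\{X\in P:-RI\preceq X\preceq RI\}.
\]
Draw a standard Gaussian element $G$ of this space and let $X$ be the point of $Q$ nearest to $G$. Redraw until, for $E=X/R$ or $E=-X/R$, the matrix $I+E$ has rank at most $0.999d$.
\item \textit{Reduce.} Write $I+E=F^TF$, where $F$ has $\lfloor0.999d\rfloor$ rows. Replace each $u_i$ by $Fu_i$, and $d$ by $\lfloor0.999d\rfloor$.
\item \textit{Rescale.} Choose $O\in\R^{m\times d}$ with orthonormal columns orthogonal to the all-ones vector $\mathbf 1$. Output the columns $S_i=\mu_{D,i}\mathbf 1+\sqrt m\,\sigma_{D,i}\,Ou_i/|u_i|$. If $u_i=0$, use any unit vector in its place.
\end{enumerate}

\paragraph{Computational Complexity.}
There are $O(\log r)$ rounds, each with at most two draws in expectation. A draw requires one semidefinite program with $O(d^2)$ variables and $O(n^2)$ linear constraints. No group of more than two features is ever examined. Our analysis assumes that these programs are solved exactly.

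\section{Use Cases and Applications}
\begin{itemize}
\item \textbf{Choosing a Sample Size:} Theorem~\ref{thm:size}(a) gives the number of rows needed for a prescribed order and accuracy. One release serves analysts interested in different orders.
\item \textbf{Assessing Gaussian Sampling:} For $m\le cr$ and $k\log(en/m)\ge\log(en/k)$, the Gaussian rate cannot be improved by any generator. For example, when $r=n$ and $m=\lfloor cn\rfloor$, the optimal error has order $\min\{k,\sqrt{k\log(en/k)}\}/\sqrt n$, and the Gaussian rate becomes optimal at $k\asymp\log n$.
\item \textbf{Limits on Model Size:} A stored generative model that determines the multipole correlations to within $\eps$ is a summary. When $\Phi\le r$, it needs $\Omega(n\Phi)$ bits in the worst case, whatever its architecture.
\end{itemize}

\section{Call for Collaboration}
The following questions are left open.
\begin{itemize}
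\item \textbf{Relative Error:} Our proof preserves the eigenvalues of $C[T]$ multiplicatively at the Gaussian rate. Is the low-order rate also attainable with relative error?
\item \textbf{Constants:} We have not optimized them, and they are large. The leading constants remain to be found.
\item \textbf{Speed:} Can the semidefinite programs be replaced by a procedure with running time near $n^3$?
\end{itemize}

\section{Conclusion}
We have replaced the limiting guarantee of GCM by a finite-sample guarantee at all orders, and determined the necessary number of rows up to an absolute constant. At low orders it is optimal to control pairs as tightly as possible. At high orders the Gaussian rate is optimal. A single synthetic dataset achieves both.

\appendix
\section{Formal Proof: Matching Bounds for Higher-Order Correlation Structure}\label{app}

\subsection{Theorem}
We prove Theorems~\ref{thm:main} and~\ref{thm:size}. In the main proof, Step~1 gives the upper bound $K\psi_{n,k}(m)$, and Steps~2 and~3 give the lower bound $c\min\{1,\psi_{n,k}(m)\}$. Steps~4 and~5 count rows and bits.

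\subsection{Definitions}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A family is \emph{$\eps$-separated} if distinct members have $\Delta_k\ge\eps$. When $n$ and $k$ are fixed we write $\psi$ for $\psi_{n,k}$. Since $\log(en/y)\le\log(en/x)\le(y/x)\log(en/y)$ for $1\le x\le y\le n$,
\begin{equation}\label{eq:scale}
\sqrt{y/x}\;\psi(y)\le\psi(x)\le(y/x)\,\psi(y).
\end{equation}
We use the following known results.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Concentration}~\cite{blm}. If $f$ is a $1$-Lipschitz function of a standard Gaussian vector, each of $\Pr(f-\Ex f\ge x)$ and $\Pr(f-\Ex f\le-x)$ is at most $e^{-x^2/2}$ for $x\ge0$. A standard normal variable $g$ satisfies $\Pr(|g|>x)\le e^{-x^2/2}$.
\item \emph{Khatri--\v{S}id\'ak inequality}~\cite{khatri,sidak}. For a centered Gaussian vector $G$, a closed symmetric convex set $\mathcal K$ and a linear functional $\varphi$,
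\[
\Pr(G\in\mathcal K,\ |\varphi(G)|\le a)\ge\Pr(G\in\mathcal K)\Pr(|\varphi(G)|\le a).
\]
If $a$ is at least $t$ standard deviations of $\varphi(G)$ and $e^{-t^2/2}\le1/2$, the last factor is at least $\exp(-2e^{-t^2/2})$.
\item \emph{Nets}~\cite{vershynin}. A subset of the unit ball of a $p$-dimensional normed space contains a $\rho$-net of size at most $(1+2/\rho)^p$. For symmetric $X$, the maximum of $|z^TXz|$ on the unit sphere of a subspace is at most twice its maximum on a $1/4$-net of that sphere.
\item \emph{Gaussian matrices}~\cite{ds}. If $Z$ is an $a\times b$ standard Gaussian matrix, then with probability at least $1-2e^{-x^2/2}$, all unit vectors $y$ satisfy $\big||Zy|-\sqrt a\big|\le\sqrt b+x$.
\item \emph{Signings}~\cite[Theorem 5.3]{mss}. For $s\ge2$, the edges of every $s$-regular bipartite graph can be given signs so that its signed biadjacency matrix has norm at most $2\sqrt{s-1}$.
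\end{enumerate}

\subsection{Lemmas}

\begin{lemma}[One Round of Rank Reduction]\label{lem:round}
Let $500\le d\le n$ and $u_1,\dots,u_n\in\R^d$. A draw in step~2 of the process is accepted with probability at least $1/2$. The accepted matrix $E$ satisfies $I+E\succeq0$ and
\begin{equation}\label{eq:pairs}
|u_i^TEu_j|\le8\sqrt{\log(100n/d)/d}\;|u_i||u_j|\qquad\text{for all }i,j.
\end{equation}
For every fixed unit vector $z$ and $x\ge0$,
\begin{equation}\label{eq:tail}
\Pr\big(|z^TEz|>4x/\sqrt d\big)\le4e^{-x^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
Distances denoted by $\dist$ are in the Frobenius norm. Let $\ell=\lfloor d/500\rfloor$. For $W\in\R^{d\times\ell}$ with orthonormal columns, define
\[
H_W=\{Y=Y^T:W^TYW=0\},\qquad \mathcal K_W=\{Y\in H_W\cap P:\|Y\|\le6\sqrt d\}.
\]

\emph{The Gaussian matrix is close to $\mathcal K_W$.} Let $G'$ be the orthogonal projection of $G$ onto $H_W$. For unit vectors $y,z$, the variance of $y^TG'z$ is at most $1$. By (F1) and (F3), $\Pr(\|G'\|>6\sqrt d)\le9^de^{-9d/2}\le1/2$. Applying (F2) to the at most $n^2$ constraints of $P$ gives
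\[
p:=\Pr(G'\in\mathcal K_W)\ge\tfrac12\exp(-2n^2e^{-t^2/2})=\tfrac12e^{-d^2/5000}.
\]
The function $\dist(G',\mathcal K_W)$ is $1$-Lipschitz and vanishes with probability $p$. By the lower tail in (F1), its mean is at most $\sqrt{2\log(1/p)}\le2+d/50$. As $H_W$ has codimension at most $\ell^2$, we also have $\Ex\|G-G'\|_F\le\ell$. Hence $\Ex\dist(G,\mathcal K_W)\le d/20$, and
\[
\Pr\big(\dist(G,\mathcal K_W)\ge d/4\big)\le e^{-d^2/50}.
\]

Take a $1/50$-net $\mathcal W$ of the matrices $W$ in operator norm, with $|\mathcal W|\le101^{d\ell}\le e^{d^2/100}$. The variable $\|G\|_F^2$ has mean $d(d+1)/2$ and variance $d(d+1)$, so $\Pr(\|G\|_F<d/2)\le32/d^2$. With probability at least $1-32/d^2-e^{-d^2/100}\ge1/2$, therefore,
\begin{equation}\label{eq:good}
\|G\|_F\ge d/2\qquad\text{and}\qquad\dist(G,\mathcal K_W)<d/4\ \text{ for all }W\in\mathcal W.
\end{equation}

\emph{The draw is accepted when \eqref{eq:good} holds.} Since $\|X\|_F\le R\sqrt d=d/4$, we have $\|G-X\|_F\ge d/4$. Suppose that at most $\ell$ eigenvalues of $X$, counted with multiplicity, equal $\pm R$. Choose $W_0\in\R^{d\times\ell}$ with orthonormal columns whose range contains the corresponding eigenspaces. Choose $W\in\mathcal W$ with $\|W-W_0\|\le1/50$, and $Y\in\mathcal K_W$ with $\|G-Y\|_F<d/4$. Then
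\begin{equation}\label{eq:strict}
\|W_0^TYW_0\|\le2\|W-W_0\|\,\|Y\|\le0.24\sqrt d<R.
\end{equation}
For $0<\theta\le1$, the matrix $X_\theta=(1-\theta)X+\theta Y$ lies in $P$ and is strictly closer to $G$ than $X$ is. It is thus outside $Q$, so some unit vector $z_\theta$ has $|z_\theta^TX_\theta z_\theta|>R$. Since $\|X\|\le R$, this forces $|z_\theta^TYz_\theta|>R$. A limit point $z$ as $\theta\to0$ satisfies $|z^TXz|=R$ and $|z^TYz|\ge R$. The equality places $z$ in the range of $W_0$, and the inequality then contradicts~\eqref{eq:strict}.

So more than $d/500$ eigenvalues equal $\pm R$, and one sign occurs more than $d/1000$ times. The draw is accepted.

\emph{The estimates.} Both $I+E\succeq0$ and~\eqref{eq:pairs} follow from $X\in Q$. The nearest-point map onto the symmetric convex set $Q$ is odd and $1$-Lipschitz. Thus $z^TXz$ is a $1$-Lipschitz function of $G$ with mean zero, and $\Pr(|z^TXz|>x)\le2e^{-x^2/2}$. Conditioning on acceptance at most doubles this probability. Since $|z^TEz|=|z^TXz|/R$, we obtain~\eqref{eq:tail}.
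\end{proof}

\begin{lemma}[Many Distinct Correlation Structures]\label{lem:pack}
Let $2\le k\le n$, and let $d$ be a positive integer with $n\ge2000d$ and $\psi(d)^2\le1/200$. There is a $\psi(d)/13$-separated family of at least $e^{nd/32}$ correlation matrices of size $n\times n$.
\end{lemma}

\begin{proof}
\emph{Parameters.} Put
\[
\Lambda=\log(en/d),\qquad s=\lceil d/\Lambda\rceil,\qquad q=\lfloor n/(2s)\rfloor,\qquad N=sq.
\]
From $\psi(d)^2\ge k/d$ we get $k\le d$. Hence $\log(en/k)\ge\Lambda$, and $k\Lambda/d\le\psi(d)^2\le1/200$. It follows that
\[
200k\le s\le\min\{d,2d/\Lambda\},\qquad q\ge1000,\qquad n/4\le N\le n/2.
\]
Also $n/(4d)\le q\le n\Lambda/(2d)$, which gives $\Lambda/2\le\log q\le2\Lambda$.

\emph{A family of graphs.} Consider the $N\times N$ matrices that are $s\times s$ arrays of $q\times q$ permutation matrices. They are biadjacency matrices of $s$-regular bipartite graphs, and their number is $(q!)^{s^2}\ge(q/e)^{Ns}$. Each is specified by $Ns$ choices among $q$ positions, one for each row and each column block. At most $2^{Ns}q^{Ns/2}$ of them agree with a given one in at least half of these choices. Greedy selection therefore gives at least
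\[
\big(\sqrt q/(2e)\big)^{Ns}\ge q^{Ns/4}\ge e^{nd/32}
\]
matrices, any two of which differ in more than $Ns/2$ choices.

By (F5), each selected matrix has a signing $B$ with $\|B\|\le2\sqrt s$. Then
\[
C^B=\begin{pmatrix}I_N&B/(2\sqrt s)\\ B^T/(2\sqrt s)&I_N\end{pmatrix}\oplus I_{n-2N}
\]
is a correlation matrix. If $T$ consists of nonempty sets $T_1$ of rows and $T_2$ of columns of $B$, then
\begin{equation}\label{eq:norm}
\MP_{C^B}(T)=\|B[T_1,T_2]\|/(2\sqrt s).
\end{equation}

\emph{A separating rectangle.} Let $B,B'$ come from distinct selected matrices. There is a set $\mathcal E$ of at least $Ns/4$ positions at which $B'$ vanishes and $B$ has one fixed nonzero sign. A row contains at most $s$ such positions, so at least $N/8$ rows contain at least $s/8$ of them. Put
\[
h=\min\Big\{\lfloor k/2\rfloor,\ 1+\Big\lfloor\frac{\log(s/(200k))}{2\log q}\Big\rfloor\Big\}.
\]
Then $1\le h\le s/8$. Choose a uniformly random set $T_2$ of $h$ columns. If row $i$ contains $a\ge s/8$ positions of $\mathcal E$, then $\{i\}\times T_2\subseteq\mathcal E$ with probability
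\[
\binom ah\Big/\binom Nh\ge\Big(\frac{a}{eN}\Big)^h\ge(8eq)^{-h}.
\]
For some $T_2$, the number of rows with this property is therefore at least
\[
\frac N8(8eq)^{-h}=\frac{s}{64e}(8eq)^{-(h-1)}\ge\frac{s}{200}\,q^{-2(h-1)}\ge k.
\]
Let $T_1$ consist of $\lceil k/2\rceil$ of them. Then $|T_1|+|T_2|\le k$, the submatrix $B[T_1,T_2]$ is constant with entries $\pm1$, and $B'[T_1,T_2]=0$. By~\eqref{eq:norm},
\begin{equation}\label{eq:sep}
\Delta_k(C^B,C^{B'})^2\ge\frac{hk}{8s}\ge\frac{k\,h\Lambda}{16d}.
\end{equation}

If $h=\lfloor k/2\rfloor$, then $h\Lambda\ge k\Lambda/3$. Otherwise $q^{2h}>s/(200k)$, so
\[
en/k\le4eqs/k\le800e\,q^{2h+1}\le q^{5h},
\]
and $\log(en/k)\le10h\Lambda$. In both cases the right side of~\eqref{eq:sep} is at least $\psi(d)^2/160\ge(\psi(d)/13)^2$.
\end{proof}

\begin{lemma}[Few Correlation Structures of Low Rank]\label{lem:cover}
Let $2\le k\le n$ and $1\le m\le n$ be integers, and let $\eps>0$. An $\eps$-separated family of $n\times n$ correlation matrices of rank at most $m$ has at most $(6000\max\{1,\psi(m)/\eps\})^{nm}$ members.
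\end{lemma}

\begin{proof}
We may assume $\eps\le1$. Write $\psi=\psi(m)$ and $\delta=\min\{1,\eps/(150\psi)\}$. For $W\in\R^{m\times n}$, let $\Gamma(W)$ be $W^TW$ with its diagonal entries replaced by $1$. Write a member of the family as $C=V^TV$, where $V\in\R^{m\times n}$ has unit columns $v_i$. Let $G\in\R^{m\times n}$ have independent $N(0,1/m)$ entries and columns $g_i$. We claim that with probability at least $e^{-2nm}$,
\begin{equation}\label{eq:claim}
\|G\|_F\le2\sqrt n\qquad\text{and}\qquad\Delta_k\big(\Gamma(V+\delta G),C\big)\le68\delta\psi.
\end{equation}

\emph{Case 1: $\psi=k\sqrt{\log(en/m)/m}$.} Put $t=\sqrt{2\log(en/m)}$ and expose the columns in order. Require that $|g_j|\le2$, and that $|\langle g_j,z\rangle|\le t|z|/\sqrt m$ for all $z\in\{v_1,\dots,v_n,g_1,\dots,g_{j-1}\}$. By Markov's inequality and (F2), this has conditional probability at least
\[
\tfrac34\exp(-4ne^{-t^2/2})=\tfrac34e^{-4m/e}\ge e^{-2m}.
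\]
If it holds for every $j$, then $\|G\|_F\le2\sqrt n$, and all entries of $\Gamma(V+\delta G)-C$ have absolute value at most $4\delta t/\sqrt m$. Principal submatrices of this difference of size at most $k$ have norm at most $4\sqrt2\,\delta\psi$. This gives~\eqref{eq:claim}.

\emph{Case 2: $\psi=\sqrt{k\log(en/k)/m}$.} For $|T|=k$, let $G_T$ consist of the columns of $G$ in $T$, and let $\Pi_T$ project onto the span of $\{v_i:i\in T\}$. Apply (F4) with $x=3\sqrt{k\log(en/k)}$ to $\sqrt m\,G_T$, and to $\sqrt m\,\Pi_TG_T$ written in an orthonormal basis of that span. Except with probability $4\binom nke^{-x^2/2}\le4e^{-7}$, every such $T$ and every unit vector $y$ supported on $T$ satisfy
\[
\big||Gy|-1\big|\le4\psi,\qquad|\Pi_TGy|\le5\psi.
\]
By Markov's inequality, these bounds hold together with $\|G\|_F\le2\sqrt n$ with probability at least $1/2$. Put $W=V+\delta G$. Since $\delta\le1$ and $\delta\psi\le1/150$,
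\[
\big||Wy|^2-\delta^2-|Vy|^2\big|\le10\delta\psi|Vy|+\delta^2(8\psi+16\psi^2)\le\delta\psi\,(10|Vy|+24).
\]
Taking coordinate vectors for $y$ shows that the diagonal matrix $W^TW-\delta^2I-\Gamma(W)$ has norm at most $34\delta\psi$. Using $2|Vy|\le1+y^TCy$, we obtain
\[
|y^T\Gamma(W)y-y^TCy|\le\delta\psi\,(5y^TCy+63)
\]
for all unit $y$ with at most $k$ nonzero coordinates. For any $T$ with $|T|\le k$, minimize the resulting upper and lower bounds on $y^T\Gamma(W)y$ over unit $y$ supported on $T$. As $5\delta\psi<1$ and $\lambda_{\min}(C[T])\le1$, this gives~\eqref{eq:claim}.

\emph{Volume comparison.} For each member $C$, consider the set of matrices $V+\delta G$ with $G$ satisfying~\eqref{eq:claim}. These sets are disjoint, because $68\delta\psi<\eps/2$. The density of $G$ is at most $(m/(2\pi))^{nm/2}$, so each set has volume at least $\delta^{nm}e^{-2nm}(2\pi/m)^{nm/2}$. They all lie in the Frobenius ball of radius $3\sqrt n$, whose volume is at most $(18\pi e/m)^{nm/2}$. Their number is at most $(3e^{5/2}/\delta)^{nm}\le(37/\delta)^{nm}$, which proves the lemma.
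\end{proof}

\subsection{Main Proof}

\subsubsection{Step 1: Accuracy of the Generator at All Orders}
The last step of the process gives the required means and standard deviations, and makes $C_S$ the Gram matrix of the final normalized vectors. If $m>r$, no reduction occurs and $C_S=C_D$. In particular, every correlation matrix is that of some dataset. If $m\le r$ and $m<500$, the bound is trivial for $K\ge16$, since $\Delta_k\le1$ and $\psi_{n,k}(m)\ge\sqrt{2/m}$.

Now let $500\le m\le r$. Let the rounds start in dimensions $d_1>\dots>d_\tau\ge m$. Then $m/d_\nu\le0.999^{\tau-\nu}$.

\emph{Low orders.} Put
\[
a=\sum_\nu8\sqrt{\log(100n/d_\nu)/d_\nu}=O\big(\sqrt{\log(en/m)/m}\big),
\]
and suppose $a\le1/2$. A round adds $u_i^TEu_j$ to $\langle u_i,u_j\rangle$. By~\eqref{eq:pairs}, all squared lengths stay in $[1-a,e^a]\subseteq[1-a,1+2a]$. Each inner product therefore changes by at most $2a$ over all rounds, and by at most $2a$ more under normalization. Hence
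\begin{equation}\label{eq:low}
\Delta_k(D,S)\le4ka\qquad\text{for all }k.
\end{equation}
This also holds trivially if $a>1/2$.

\emph{High orders.} Put $x_{\nu,k}^2=30k\log(en/k)+2\log(d_\nu/m)$ and $b_{\nu,k}=8x_{\nu,k}/\sqrt{d_\nu}$. Condition on the rounds before $\nu$. By~\eqref{eq:tail} and (F3), the bound $|z^TEz|\le b_{\nu,k}|z|^2$ holds on the span of every $k$ current vectors, except with probability
\[
4\binom nk9^ke^{-x_{\nu,k}^2/2}\le4\Big(\frac{en}k\Big)^{-11k}\frac m{d_\nu}\le\frac{4e^{-10k}}{n}\cdot\frac m{d_\nu}.
\]
Here we used $(en/k)^k\ge\max\{n,e^k\}$. Since $\sum_\nu m/d_\nu\le1000$, the sum over all $\nu$ and $k\ge2$ is less than $1/n$. Assume that none of these exceptions occurs.

Fix $k$. We have $b_{\nu,k}=O\big(\sqrt{k\log(en/k)/m}\,(m/d_\nu)^{1/4}\big)$, so
\[
b:=\sum_\nu b_{\nu,k}=O\big(\sqrt{k\log(en/k)/m}\big).
\]
Suppose $b\le1/2$. For every $y$ with at most $k$ nonzero coordinates, the rounds together multiply $|\sum_iy_iu_i|^2$ by a factor in $[e^{-2b},e^b]$. In particular, the final vectors have $|u_i|^2\in[e^{-2b},e^b]$. For these vectors and $|T|\le k$,
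\[
\lambda_{\min}(C_S[T])=\min_{0\ne y\in\R^T}\frac{|\sum_iy_iu_i|^2}{\sum_iy_i^2|u_i|^2}\in[e^{-3b},e^{3b}]\cdot\lambda_{\min}(C_D[T]).
\]
Thus $\Delta_k(D,S)\le e^{3b}-1\le7b$. The bound $7b$ is again trivial if $b>1/2$. Together with~\eqref{eq:low}, this proves Theorem~\ref{thm:main}(a) and fixes $K$.

\subsubsection{Step 2: Separated Sources with Few Rows}
Put $A_1=\lceil10^4K^2\rceil$. We claim the following for every positive integer $d$.
\begin{quote}
$(\ast)$ If $A_1d\le n$ and $\psi(d)^2\le1/200$, there is a $\psi(d)/18$-separated family of at least $e^{nd/32}$ datasets with $A_1d$ rows.
\end{quote}
Apply Theorem~\ref{thm:main}(a) to a dataset realizing each matrix of Lemma~\ref{lem:pack}. By~\eqref{eq:scale}, we obtain a dataset with $A_1d$ rows within distance $K\psi(A_1d)\le\psi(d)/100$ of that matrix. Since $1/13-2/100\ge1/18$, the claim follows.

\subsubsection{Step 3: The Lower Bound for Every Generator}
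Put $A_2=\lceil800\log(eA_1)\rceil\ge1000$ and $c=1/(A_1A_2)$. Given $2\le m\le cr$, let $d=A_2m$. Then $A_1d\le r\le n$.

First suppose $\psi(d)^2\le1/200$. Assume that every dataset in $(\ast)$ is within $\psi(d)/100$ of a dataset with $m$ rows. The correlation matrices of the latter have rank at most $m$ and are $\psi(d)/30$-separated. By~\eqref{eq:scale}, $\psi(m)\le A_2\psi(d)$. Lemma~\ref{lem:cover} then gives
\[
nmA_2/32\le nm\log(180000A_2),
\]
which is false for $A_2\ge1000$. So some $D$ with $A_1d$ rows satisfies
\begin{equation}\label{eq:hard}
\Delta_k(D,S)>\psi(d)/100\qquad\text{for all $S$ with $m$ rows}.
\end{equation}
The right side is at least $\psi(m)/(100A_2)\ge c\,\psi(m)$.

Now suppose $\psi_{n,k}(d)^2>1/200$. Decrease $k$ to $2$ in unit steps, and then decrease $n$ to $A_1d$ in unit steps. Each step divides $\psi_{n,k}(d)^2$ by at most $4$, and its final value is at most $4\log(eA_1)/d\le1/200$. Some pair $(n',k')$ on this path therefore has
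\[
1/800\le\psi_{n',k'}(d)^2\le1/200.
\]
Apply~\eqref{eq:hard} to that pair. It gives a dataset with $n'$ features and $A_1d$ rows whose $\Delta_{k'}$-distance from every dataset with $m$ rows exceeds $1/3000\ge c$. Appending $n-n'$ arbitrary nonconstant columns gives the required $D$. This proves Theorem~\ref{thm:main}(b).

\subsubsection{Step 4: Counting Rows}
We first show that, for real $1\le m\le n$,
\begin{equation}\label{eq:invert}
m\ge\Phi\ \Longrightarrow\ \psi(m)^2\le\frac{2\eps^2\Phi}{m},\qquad\qquad
m\le\Phi\ \Longrightarrow\ \psi(m)^2\ge\frac{\eps^2\Phi}{2m}.
\end{equation}
Put $y=k^2/\eps^2$ and $\lambda=\log(2+n/y)$. The quantities $\Phi$ and $m\psi(m)^2/\eps^2$ are minima with the same first term. Their second terms are $y\lambda$ and $y\log(en/m)$.

The first implication is immediate if $\Phi$ equals its first term. Otherwise $m\ge y\lambda\ge y\log2$, so $en/m\le4n/y\le e^{2\lambda}$, as required. For the second implication, we have $m\le y\lambda$, and it suffices to show $\log(en/m)\ge\lambda/2$. This is clear if $\lambda\le2$. If $\lambda>2$, then
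\[
en/m\ge e(e^\lambda-2)/\lambda\ge e^\lambda/\lambda\ge e^{\lambda/2}.
\]

Note that $\Phi\ge2/\eps^2$. By Theorem~\ref{thm:main}(a) and~\eqref{eq:invert}, $\min\{r+1,\lceil2K^2\Phi\rceil\}$ rows suffice for error $\eps$. If $2\le m\le\min\{cr,c^2\Phi/4\}$, then Theorem~\ref{thm:main}(b) and~\eqref{eq:invert} give a source that forces error at least $\min\{c,\sqrt2\,\eps\}>\eps$ with $m$ rows. Fewer rows do not help, since a correlation matrix realized with fewer rows is also realized with $m$. As every dataset has at least two rows, Theorem~\ref{thm:size}(a) follows.

\subsubsection{Step 5: Counting Bits}
Assume $\Phi\le r$. For the upper bound, let $m=\min\{n,\lceil8K^2\Phi\rceil\}$. Then $m\ge\Phi$, so $\psi(m)\le\sqrt2\,\eps$. Every $C_D$ is within $\eps/2$ of a correlation matrix of rank at most $m$. This is trivial if $m=n$, and otherwise follows from Theorem~\ref{thm:main}(a) and~\eqref{eq:invert}. Fix a maximal $\eps/2$-separated family of such matrices. By Lemma~\ref{lem:cover}, it has at most $18000^{nm}$ members. Every $C_D$ is within $\eps$ of a member, and the index of that member is a summary of $O(n\Phi)$ bits.

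For the lower bound, let $d=\lfloor\Phi/A_1\rfloor$. Since $\Phi\ge2/\eps^2\ge A_1$, we have $d\ge\Phi/(2A_1)$, and clearly $A_1d\le r$. By~\eqref{eq:invert} and~\eqref{eq:scale},
\[
70\eps\le\eps\sqrt{A_1/2}\le\psi(d)\le2A_1\psi(\Phi)\le2\sqrt2\,A_1\eps\le1/\sqrt{200}.
\]
Hence $(\ast)$ provides at least $e^{nd/32}$ datasets of rank at most $r$ whose mutual distances exceed $2\eps$. No two of them can share a summary. Some summary therefore has $\Omega(nd)=\Omega(n\Phi)$ bits, which proves Theorem~\ref{thm:size}(b). \qed

\end{document}
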